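\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hth}{\hat{\theta}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The composite rate of sub-sampled Newton methods\\ without matrix concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The NewSamp algorithm of Erdogdu and Montanari minimizes an average of $n$ functions on $\R^p$ using a sub-sampled Hessian with thresholded eigenvalues. Their main theorem states that, with high probability, the error after one step is at most a linear plus a quadratic function of the current error. Its proof rests on the operator Bernstein inequality. We give a short, self-contained proof of the full theorem, for sampling with or without replacement. Following Bollapragada, Byrd and Nocedal, we measure the Hessian error along a single vector. The required tail bound then comes from the convexity of $\cosh\sqrt{s}$ and an induction on the sample size. The resulting bound holds at every confidence level, and its sampling term does not depend on the dimension.
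\end{abstract}

\section{Introduction}

Given functions $f_1,\dots,f_n:\R^p\to\R$, the task is to find a minimizer $\theta_*\in\R^p$ of
\begin{equation}
f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).
\end{equation}
Sub-sampled Newton methods do so by iterating
\begin{equation}\label{eq:update}
\hth^{t+1}=\mathcal{P}_{\cC}\big(\hth^t-\eta_tQ^t\nabla f(\hth^t)\big),\qquad \hth^0\in\cC .
\end{equation}
Here $\mathcal{P}_{\cC}$ is the Euclidean projection onto a closed convex set $\cC$, $\eta_t\ge0$ is a step size, and the matrix $Q^t$ is built from the Hessians of the $f_i$ with $i$ in a random sample $S_t$.

Erdogdu and Montanari \cite{EM15} introduced a choice of $Q^t$ called NewSamp. Their main result \cite[Theorem 3.2]{EM15} is that, with probability at least $1-2/p$, it has the \emph{composite rate}
\begin{equation}\label{eq:composite}
\|\hth^{t+1}-\theta_*\|\le \xi_1^t\,\|\hth^t-\theta_*\|+\xi_2^t\,\|\hth^t-\theta_*\|^2
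\end{equation}
with explicit coefficients. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm.

The hard step in their proof is to bound $\|H_S-H\|$, where $H_S$ and $H$ are the sub-sampled and full Hessians. For this they quote the operator Bernstein inequality of \cite{GN10}. That inequality depends on the Golden--Thompson trace inequality, on the matrix Laplace transform method \cite{AW02}, and on Hoeffding's comparison of sampling with and without replacement \cite{Hoe63}.

All three can be dropped. The Hessian error enters \eqref{eq:composite} only through $(H_S-H)(\hth^t-\theta_*)$, and $\hth^t-\theta_*$ is fixed before $S_t$ is drawn. So it is enough to control a sample mean of vectors. This note contains the following:
\begin{enumerate}
\item A complete proof of \cite[Theorem 3.2]{EM15} that quotes no concentration inequality. One induction treats sampling with and without replacement together.
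\item From the same proof, a bound at any confidence level $1-\delta$, with $\log(2/\delta)$ in place of $\log p$.
\item A derivation of the companion result for dependent samples \cite[Theorem 3.4]{EM15} from the same vector bound and a covering argument.
\end{enumerate}

Section \ref{sec:related} describes the earlier work on which we draw, and Section \ref{sec:alg} recalls the algorithm. The results are stated in Section \ref{sec:theory}. Section \ref{sec:examples} gives two examples that show how much concentration the theorem involves. All proofs are in Appendices \ref{sec:proofs} and \ref{sec:lemmas}.

\subsection{Related Work}\label{sec:related}

Hessian sub-sampling was used in \cite{Mar10,BCNN11}, and \cite{EM15} supplied quantitative rates. Later high-probability analyses, such as \cite{RM16,YLZ16}, cover more algorithms and also rely on matrix concentration.

The work closest to ours is that of Bollapragada, Byrd and Nocedal \cite[Lemmas 2.2 and 2.3]{BBN19}. The idea of avoiding matrix concentration by measuring the error along $\hth^t-\theta_*$ is theirs. They use a variance computation to obtain a composite rate in expectation, for the method without thresholding and with uniformly positive definite sub-sampled Hessians. A variance bound does not recover the theorem of \cite{EM15}: at confidence $1-2/p$, Chebyshev's inequality gives $\sqrt p$ where $\sqrt{\log p}$ is needed. A dimension-free tail bound for the Hessian error along the gradient appears in \cite[Lemma B.11]{SRW25}, in a study of scaled gradient descent.

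The vector inequality we use, Lemma \ref{lem:mean}, is of a known kind and we do not claim it as new. Pinelis \cite[Theorem 3.5]{Pin94} proved the martingale version, and we take the potential $\cosh\|\cdot\|$ from him. Schneider \cite{Sch16} treats vectors sampled without replacement, extending the scalar argument of Serfling \cite{Ser74}; our induction is an unrolled form of such a martingale argument. The one-step estimate, Lemma \ref{lem:cosh}, is the $\cosh$ case of a comparison in \cite[Lemma 6]{JS26}, and the convexity of $\cosh\sqrt s$ is used for symmetric increments in \cite[Lemma C.1]{CL26}. Our contribution is to reduce these ingredients to one short argument that proves the theorem of \cite{EM15} from first principles.

\section{NewSamp: sub-sampling and eigenvalue thresholding}\label{sec:alg}

The $f_i$ are assumed twice differentiable. For a sample $S$ from $[n]=\{1,\dots,n\}$, counted with multiplicity, let
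\[
H_S(\theta)=\frac1{|S|}\sum_{i\in S}\nabla^2f_i(\theta),
\]
so that $H_{[n]}=\nabla^2f$. Let $\lambda_1^t\ge\dots\ge\lambda_p^t$ be the eigenvalues of $H_{S_t}(\hth^t)$, with orthonormal eigenvectors $u_1,\dots,u_p$. Given a rank $r<p$ and sample sizes $|S_t|$, NewSamp performs the update \eqref{eq:update} with
\begin{equation}\label{eq:Q}
Q^t=\sum_{j=1}^p\frac{u_ju_j^T}{\max\{\lambda_j^t,\lambda_{r+1}^t\}} .
\end{equation}
This is the matrix of \cite[Algorithm 1]{EM15}, written in its eigenbasis. Its definition requires $\lambda_{r+1}^t>0$, which is understood whenever we speak of a NewSamp step. In \cite{EM15} the $f_i$ are convex, but our proofs do not use this.

\section{Theoretical results}\label{sec:theory}

We keep the two sampling schemes of \cite{EM15}.
\begin{itemize}
\item[S1:] \textbf{Independent sub-sampling.} The sample $S_t$ consists of $|S_t|$ uniform draws from $[n]$, with or without replacement, and is independent of the earlier samples.
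\item[S2:] \textbf{Sequentially dependent sub-sampling.} The subsets $S_t\subset[n]$ may depend on one another in any way, but they are independent of the data.
\end{itemize}
The regularity assumptions are also unchanged.

\begin{assumption}[Lipschitz continuity]\label{as:lip}
There are constants $M_1,\dots,M_n$ with $\|H_S(\theta)-H_S(\theta')\|\le M_{|S|}\|\theta-\theta'\|$ for all $S\subset[n]$ and $\theta,\theta'\in\cC$.
\end{assumption}

\begin{assumption}[Bounded Hessian]\label{as:bound}
There is a constant $K>0$ with $\|\nabla^2f_i(\theta)\|\le K$ for all $i\in[n]$ and $\theta\in\cC$.
\end{assumption}

\subsection{Independent sub-sampling}

The first statement allows any scaling matrix and any step size. Both may depend on $S_t$.

\begin{lemma}\label{lem:general}
Suppose that the samples follow S1, that Assumptions \ref{as:lip} and \ref{as:bound} hold, and that $\theta_*\in\cC$. Fix $t$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the update \eqref{eq:update} satisfies \eqref{eq:composite} with
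\[
\xi_1^t=\big\|I-\eta_tQ^tH_{S_t}(\hth^t)\big\|+\eta_tK\|Q^t\|\sqrt{\frac{8\log(2/\delta)}{|S_t|}},
\qquad
\xi_2^t=\eta_t\frac{M_n}{2}\|Q^t\| .
\]
\end{lemma}

Evaluating the two matrix norms for the choice \eqref{eq:Q} gives the main theorem.

\begin{theorem}\label{thm:main}
In the setting of Lemma \ref{lem:general}, run NewSamp with a step size such that
\begin{equation}\label{eq:step}
\eta_t\big(1+\lambda_p^t/\lambda_{r+1}^t\big)\le2 .
\end{equation}
With probability at least $1-\delta$, the bound \eqref{eq:composite} holds with
\[
\xi_1^t=1-\eta_t\frac{\lambda_p^t}{\lambda_{r+1}^t}+\eta_t\frac{K}{\lambda_{r+1}^t}\sqrt{\frac{8\log(2/\delta)}{|S_t|}},
\qquad
\xi_2^t=\eta_t\frac{M_n}{2\lambda_{r+1}^t}.
\]
\end{theorem}

\begin{remark}
The choice $\delta=2/p$ gives exactly Lemma 3.1 and Theorem 3.2 of \cite{EM15}, with absolute constant $c=\sqrt8$; the proof there uses $c=6$. For $p\le2$ those statements are vacuous. For quadratic $f_i$ one may take $M_n=0$, which gives the linear rate of \cite[Corollary 3.3]{EM15}.
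\end{remark}

\subsection{Sequentially dependent sub-sampling}

Under S2 the iterate $\hth^t$ may depend on $S_t$, so the Hessian error must be bounded at all points and in all directions at once. As in \cite{EM15}, the randomness now comes from the data.

\begin{assumption}[i.i.d.\ observations]\label{as:iid}
There are i.i.d.\ random variables $z_1,\dots,z_n$ and a function $\varphi$ with $f_i(\theta)=\varphi(z_i,\theta)$.
\end{assumption}

\begin{theorem}\label{thm:dep}
Suppose that the samples follow S2, that $\cC$ is bounded, and that Assumptions \ref{as:lip}--\ref{as:iid} hold almost surely. Let the event $\cE=\{\theta_*\in\cC\}$ have positive probability. Fix $t$ and put
\[
L=\max\Big\{e,\ \diam(\cC)^2\,(M_n+M_{|S_t|})^2\,|S_t|/K^2\Big\}.
\]
Run NewSamp with a step size satisfying \eqref{eq:step}. Conditionally on $\cE$, with probability at least $1-2e^{-p}/\Prob(\cE)$, the bound \eqref{eq:composite} holds with
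\[
\xi_1^t=1-\eta_t\frac{\lambda_p^t}{\lambda_{r+1}^t}+\eta_t\frac{13K}{\lambda_{r+1}^t}\sqrt{\frac{p\log L}{|S_t|}},
\qquad
\xi_2^t=\eta_t\frac{M_n}{2\lambda_{r+1}^t}.
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem 3.4]{EM15} with explicit constants. That theorem is printed without the maximum with $e$. Its proof, however, uses \cite[Lemma E.5]{EM15}, which requires the second entry of the maximum to exceed $e$. Some such restriction is needed, since the printed coefficient is undefined when that entry is below $1$.
\end{remark}

\section{Examples}\label{sec:examples}

The proofs do not use the two examples below. They show that a scalar tail bound is part of the main theorem, and that the operator norm measures more than the theorem needs.

\subsection{Scalar Hessians}

Let $f_i(\theta)=a_i\|\theta\|^2/2$ with $a_i\in[1,2]$, and take $\cC=\R^p$, $\eta_0=1$ and $\hth^0\ne0$. Then $\theta_*=0$, and we may take $K=2$ and $M_n=0$. Write $\bar a$ and $\bar a_S$ for the means of the $a_i$ over $[n]$ and over $S=S_0$. All eigenvalues of $H_S$ equal $\bar a_S$, and $\hth^1=(1-\bar a/\bar a_S)\hth^0$. Thus \cite[Theorem 3.2]{EM15} says that
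\[
\Prob\Big(|\bar a_S-\bar a|>2c\sqrt{\log(p)/|S|}\Big)\le 2/p\qquad\text{for every }p .
\]
Up to constants, this is Hoeffding's inequality, with and without replacement. Any proof of the theorem therefore proves that inequality as well. Ours does little more: Lemmas \ref{lem:cosh} and \ref{lem:mean} follow the usual scalar proof, with $\cosh\|x\|$ in place of $e^x$.

\subsection{Diagonal Hessians}

Let $f_i(\theta)=\theta^TA_i\theta/2$, where $A_i$ runs over the $n=2^p$ diagonal matrices with diagonal entries in $\{1,2\}$. Then $H=\frac32I$. Draw $m$ indices with replacement. The diagonal entries of $H_S$ are independent, and each lies in $\{1,2\}$ with probability $2^{1-m}$. Hence, for any fixed $m$,
\[
\Prob\big(\|H_S-H\|=\tfrac12\big)=1-(1-2^{1-m})^p\longrightarrow1\qquad\text{as }p\to\infty .
\]
For a fixed unit vector $v$, on the other hand, Lemma \ref{lem:mean} gives $\|(H_S-H)v\|\le2\sqrt{8\log(2/\delta)/m}$ with probability at least $1-\delta$, in every dimension. So the sampling term in Theorem \ref{thm:main} cannot be obtained by bounding $\|H_S-H\|$.

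\section{Conclusion}

The composite rate of NewSamp follows from a Taylor estimate, the eigenvalues of $Q^t$, and an elementary bound on a sample mean of vectors. As in \cite{EM15}, the coefficients involve the eigenvalues of the sub-sampled Hessian. Comparing these with the eigenvalues of the full Hessian, as in \cite[Theorem 3.6]{EM15}, is a separate spectral statement that we have not reproved.

\appendix

\section{Proofs of Theorems and Lemmas}\label{sec:proofs}

We drop the index $t$ from $S_t$, $\eta_t$, $Q^t$ and $\lambda_j^t$, and write $m=|S|$. The main theorem needs only the first two proofs below, together with Lemmas \ref{lem:cosh} and \ref{lem:mean}.

\begin{proof}[Proof of Lemma \ref{lem:general}]
Put $v=\hth^t-\theta_*$, $H=H_{[n]}(\hth^t)$ and $H_S=H_S(\hth^t)$. Then
\[
v-\eta Q\nabla f(\hth^t)=(I-\eta QH_S)v+\eta Q(H_S-H)v+\eta Q\big(Hv-\nabla f(\hth^t)\big).
\]
Since $\nabla f(\theta_*)=0$, Assumption \ref{as:lip} gives
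\[
\|Hv-\nabla f(\hth^t)\|=\Big\|\int_0^1\big(H-H_{[n]}(\hth^t-\tau v)\big)v\,d\tau\Big\|\le\frac{M_n}2\|v\|^2 .
\]
Projecting onto $\cC$ does not increase the distance to $\theta_*\in\cC$. Hence, for every sample,
\begin{equation}\label{eq:det}
\|\hth^{t+1}-\theta_*\|\le\|I-\eta QH_S\|\,\|v\|+\eta\|Q\|\Big(\|(H_S-H)v\|+\frac{M_n}2\|v\|^2\Big).
\end{equation}
Now condition on the earlier samples. This fixes the vectors $x_i=\nabla^2f_i(\hth^t)v$, which have norm at most $K\|v\|$, and leaves $S$ uniform. The mean of the $x_i$ is $Hv$ and their sample mean is $H_Sv$. By Lemma \ref{lem:mean}, with probability at least $1-\delta$,
\[
\|(H_S-H)v\|\le K\|v\|\sqrt{8\log(2/\delta)/m}.
\]
Substituting this in \eqref{eq:det} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho=\lambda_p/\lambda_{r+1}$. By \eqref{eq:Q}, the matrix $QH_S$ is symmetric with eigenvalues in $[\rho,1]$. So the eigenvalues of $I-\eta QH_S$ lie in $[1-\eta,\,1-\eta\rho]$, and \eqref{eq:step} says that $\eta-1\le1-\eta\rho$. Therefore
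\begin{equation}\label{eq:norms}
\|I-\eta QH_S\|\le1-\eta\rho,\qquad\text{while}\qquad\|Q\|=1/\lambda_{r+1}.
\end{equation}
Insert these in Lemma \ref{lem:general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dep}]
Let $D(\theta)=H_S(\theta)-H_{[n]}(\theta)$ and $\gamma=K\sqrt{p\log(L)/m}$. The bounds \eqref{eq:det} and \eqref{eq:norms} hold on $\cE$ for any sampling scheme, and conditioning on $\cE$ multiplies a failure probability by at most $1/\Prob(\cE)$. So it suffices to show that
\begin{equation}\label{eq:uniform}
\Prob\Big(\sup_{\theta\in\cC}\|D(\theta)\|>13\gamma\Big)\le2e^{-p}.
\end{equation}
The data are i.i.d.\ and independent of $S$, so the law of the function $D$ given $S$ is the same for all subsets $S$ of size $m$. In proving \eqref{eq:uniform} we may therefore take $S$ to be a uniform subset of size $m$, independent of the data, and then condition on the data.

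As in \cite{EM15}, we pass to a net. By Lemma \ref{lem:net}, the set $\cC$ has a $(\diam(\cC)/\sqrt L)$-net $N$ with at most $(3\sqrt L)^p$ points, and the unit sphere has a $\frac12$-net $U$ with at most $5^p$ points. For each $(\theta,u)\in N\times U$, apply Lemma \ref{lem:mean} to $x_i=\nabla^2f_i(\theta)u$ with $\delta=2(15e\sqrt L)^{-p}$. Since $L\ge e$ and $\log(15e)<4$, we have $8\log(2/\delta)\le36\,p\log L$. By the union bound, with probability at least $1-2e^{-p}$,
\[
\|D(\theta)u\|\le6\gamma\qquad\text{for all }(\theta,u)\in N\times U .
\]
On this event, each $\theta\in N$ satisfies $\|D(\theta)\|\le6\gamma+\frac12\|D(\theta)\|$, that is, $\|D(\theta)\|\le12\gamma$. Moving from a point of $\cC$ to the nearest point of $N$ changes $D$ in norm by at most
\[
(M_n+M_m)\diam(\cC)/\sqrt L\le K/\sqrt m\le\gamma .
\]
This proves \eqref{eq:uniform}.
\end{proof}

\section{Useful lemmas}\label{sec:lemmas}

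\begin{lemma}\label{lem:cosh}
Let $y\in\R^p$, and let $Y$ be a random vector with $\E Y=0$ and $\|Y\|\le b$. Then
\[
\E\cosh\|y+Y\|\le\cosh\|y\|\,\cosh b .
\]
\end{lemma}

\begin{proof}
The function $g(s)=\cosh\sqrt s=\sum_{k\ge0}s^k/(2k)!$ is increasing and convex on $[0,\infty)$. Put $a=\|y\|$ and $W=a^2+b^2+2\langle y,Y\rangle$, so that $\|y+Y\|^2\le W$. The variable $W$ lies in the interval $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint. Bounding $g$ by its chord on this interval gives
\[
\E\cosh\|y+Y\|\le\E g(W)\le\tfrac12\cosh(a-b)+\tfrac12\cosh(a+b)=\cosh a\,\cosh b .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mean}
Let $x_1,\dots,x_n\in\R^p$ have mean $\mu$ and norms at most $R$. Draw $X_1,\dots,X_m$ uniformly from this list, with or without replacement. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Big\|\frac1m\sum_{k=1}^mX_k-\mu\Big\|\le R\sqrt{\frac{8\log(2/\delta)}m}.
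\]
\end{lemma}

\begin{proof}
Put $b=2R$ and $T=\sum_{k=1}^m(X_k-\mu)$. We show by induction on $m$, for all such lists and all $y\in\R^p$, that
\begin{equation}\label{eq:induction}
\E\cosh\|y+T\|\le\cosh\|y\|\,(\cosh b)^m .
\end{equation}
The vector $X_1-\mu$ has mean zero and norm at most $b$, so the case $m=1$ is Lemma \ref{lem:cosh}. Let $m\ge2$. Given the first draw, the others form a sample of size $m-1$ from the list that remains. That list has mean $\mu'=\mu$ with replacement, and $\mu'=\mu-(X_1-\mu)/(n-1)$ without. Thus
\[
T=\alpha(X_1-\mu)+\sum_{k=2}^m(X_k-\mu'),\qquad\text{where }\alpha=1\ \text{ or }\ \alpha=\frac{n-m}{n-1},\text{ respectively}.
\]
In both cases $0\le\alpha\le1$. Apply the induction hypothesis conditionally on the first draw, and then Lemma \ref{lem:cosh}:
\[
\E\cosh\|y+T\|\le(\cosh b)^{m-1}\,\E\cosh\|y+\alpha(X_1-\mu)\|\le(\cosh b)^m\cosh\|y\| .
\]
This proves \eqref{eq:induction}.

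The lemma is trivial if $R=0$. Otherwise rescale the vectors so that $b^2=2\log(2/\delta)/m$. The asserted bound then reads $\|T\|\le mb^2$. By Markov's inequality, \eqref{eq:induction} with $y=0$, and the bounds $e^s/2\le\cosh s\le e^{s^2/2}$,
\[
\Prob\big(\|T\|>mb^2\big)\le\frac{(\cosh b)^m}{\cosh(mb^2)}\le2e^{-mb^2/2}=\delta .\qedhere
\]
\end{proof}

The last lemma is the standard volume bound (see, e.g., \cite{Ver10}), and is used only for Theorem \ref{thm:dep}. An $\epsilon$-net of a set $A$ is a subset of $A$ that comes within distance $\epsilon$ of every point of $A$. A one-point set is its own net, even for $\epsilon=0$.

\begin{lemma}\label{lem:net}
For $\epsilon>0$, any subset of a ball of radius $R$ in $\R^p$ has an $\epsilon$-net with at most $(1+2R/\epsilon)^p$ points.
\end{lemma}

\begin{proof}
Take points of the set at pairwise distances greater than $\epsilon$. The balls of radius $\epsilon/2$ around them are disjoint and lie in a ball of radius $R+\epsilon/2$, so there are at most $(1+2R/\epsilon)^p$ of them. A maximal family of such points is an $\epsilon$-net.
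\end{proof}

\end{document}
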